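# Pure gravity and Ising edge exponents for hermitian matrices in an external field or in a chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convergent $U(N)$-invariant hermitian matrix model with polynomial potential, the limiting eigenvalue density cannot vanish at an edge with the pure gravity exponent $3/2$. We prove that an external field removes this obstruction. Every half-integer edge exponent occurs for a suitable real confining polynomial potential and a source with two eigenvalues, and also in the two-matrix model. Convergent polynomial chains realize every exponent $p/q>1$ with $q\ge2$ and $p\equiv q\pm1 \pmod{2q}$. This includes the whole unitary series $(q+1)/q$, and the Ising exponent $4/3$ with three matrices. The potentials are fine-tuned and not explicit, and the results concern the large $N$ density.

## 1. Introduction.

A list of the universality classes of random matrices begins with a list of the exponents with which the limiting density can vanish. We study these exponents for hermitian $N\times N$ matrices in an external field,

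$$Z^{-1}\exp\big(-N\operatorname{tr}V(M)+N\operatorname{tr}MA\big)\,dM, \tag{1.1}$$

whose correlation functions were put in determinant form by P. Zinn-Justin [1], and for chains

$$Z^{-1}\exp\Big(-N\sum_{k=1}^n\operatorname{tr}V_k(M_k)+N\sum_{k=1}^{n-1}\operatorname{tr}M_kM_{k+1}\Big)\prod_k dM_k. \tag{1.2}$$

A potential is called *confining* if it is a real polynomial, independent of $N$, of even degree at least 4 and with positive leading coefficient. Both expressions are then probability measures. A matrix has an *edge of exponent* $\gamma$ if its empirical eigenvalue distribution converges in probability to a density $\rho$ which vanishes on some interval $(0,\epsilon)$ and satisfies $\rho(x)\sim C|x|^\gamma$, $C>0$, as $x\uparrow0$.

In formal matrix integrals, the exponent $p/q$ describes the $(p,q)$ minimal model coupled to two-dimensional gravity [2,3,4]. The unitary models are those with $p=q+1$: pure gravity is $3/2$, the Ising model $4/3$, the tricritical Ising model $5/4$. Their usual realizations are unstable, because eigenvalues escape from the critical edge [4,5]. For $A=0$ this cannot be repaired by any choice of polynomial, and only the exponents $1/2,5/2,9/2,\dots$ occur [6]. The standard remedies change the domain of integration. One uses complex contours, as in [5] and in the rigorous works [7,8], or restricts the spectrum by a hard wall [9].

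An external field produces new singularities inside the spectrum, such as the cusp of Brézin and Hikami [10]. Other interior singularities were found in [11]. For a source with two eigenvalues, Martínez-Finkelshtein and Silva [12] proved that the edge exponents of an admissible spectral curve are half-integers. Their curves need not satisfy the equilibrium inequalities, so this does not decide whether $3/2,7/2,\dots$ really occur. To our knowledge, no convergent polynomial model (1.1) or (1.2) was known to have an edge of exponent $(q+1)/q$ for any $q\ge2$.

We shall prove that all these edges exist.

**Theorem 1.** *Let $p\ge3$ be odd. There are a confining potential $V$, real numbers $a_1<a_2$ and $\alpha\in(0,1)$ with the following property. If $A$ has only the eigenvalues $a_1,a_2$, and the proportion of $a_1$ tends to $\alpha$, then $M$ in (1.1) has an edge of exponent $p/2$. The same exponent occurs for $M_1$ in (1.2) with $n=2$ and suitable confining potentials.*

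**Theorem 2.** *Let $q\ge3$, $p>q$ and $p\equiv q\pm1\pmod{2q}$. There is a chain (1.2) with confining potentials in which $M_1$ has an edge of exponent $p/q$. One can take $n=2q-3$ if $p=q+1$, and $n=q-1$ otherwise.*

In particular the two-matrix model also has edges of exponents $8/3,10/3,14/3,\dots$ In all our examples the support consists of two intervals, the critical edge faces the gap, and the other three edges are square-root edges.

The mechanism is the following. The coupling between two matrices joins their eigenvalues by non-intersecting Brownian paths. A critical edge travels along a straight line in this picture, as was observed in [11] for the stable exponents. We arrange for a second group of paths to touch this line at an intermediate time. That group stays at a positive distance from the edge in the spectrum of every matrix, but it blocks the paths by which eigenvalues would escape.

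Section 2 recalls the obstruction for $A=0$, and section 3 turns the mechanism into a stability criterion. Sections 4 and 5 construct critical solutions with smooth potentials, and section 6 makes the potentials polynomial. We use Matytsin's formula [13], proved in [14,15]. The use of a Hamilton–Jacobi potential goes back to [13,15], and that of complex characteristics to [13,16,17]. The deformation argument of section 6 is modelled on Kodaira's [18].

## 2. The $U(N)$-invariant case.

For a measure $\mu$ on the real line put

$$g(z)=\int\frac{d\mu(s)}{z-s},\qquad U(x)=\int\log|x-s|\,d\mu(s),\qquad \Sigma(\mu)=\int U\,d\mu .$$

For compactly supported probability measures with finite $\Sigma$ one has [19]

$$\tfrac12\Sigma(\tilde\mu)-\tfrac12\Sigma(\mu)\le\int U\,d(\tilde\mu-\mu), \tag{2.1}$$

with equality only if $\tilde\mu=\mu$.

When $A=0$, the limiting measure minimizes $\int V d\mu-\Sigma(\mu)$. By (2.1), $\mu$ is the minimizer if the effective potential $\Phi=V-2U$ attains its minimum at every point of the support. This condition is also necessary.

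Near a right edge at $0$ one has $V'-2g=h(z)\sqrt z$ with $h$ real analytic [6]. Thus $2\pi\rho=h\sqrt{|x|}$ for $x<0$ and $\Phi'=h\sqrt x$ for $x>0$. Suppose $h\sim Cx^m$. Positivity of $\rho$ requires $(-1)^mC>0$, and stability requires $C>0$. So $m$ is even.

For odd $m$ the instability is only of order $x^{m+3/2}$. A positive term of order $x^2$, present for $x>0$ only, would cure it. A polynomial cannot supply such a term, but the angular integral can.

## 3. Generalization to an external field and to chains.

### The variational principle.

Let $I(\mu,\nu)$ be the limit of $N^{-2}\log\int\exp(N\operatorname{tr}\Omega\Lambda\Omega^\dagger B)\,d\Omega$, the integral being over $U(N)$, when the spectral distributions of the bounded matrices $\Lambda,B$ tend to $\mu,\nu$. We use the following result ([14]; [15], Properties 2.2 and 2.5). The limit exists, and for compactly supported $\mu,\nu$ with finite $\Sigma$,

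$$J(\mu,\nu):=I(\mu,\nu)+\tfrac12\Sigma(\mu)+\tfrac12\Sigma(\nu)=\tfrac12\int x^2d(\mu+\nu)-\inf \mathcal S+\text{const}. \tag{3.1}$$

Here

$$\mathcal S=\int_0^1\!\!\int\Big(\frac12\rho u^2+\frac{\pi^2}{6}\rho^3\Big)dx\,dt,$$

and the infimum is over the weak solutions of $\partial_t\rho+\partial_x(\rho u)=0$ which lead from $\mu$ to $\nu$.

We call *link* $k$ the coupling of $M_k$ to $M_{k+1}$. The model (1.1) is treated as the case $n=1$, with one link joining $M_1=M$ to the fixed matrix $A$. Set

$$F=\sum_{k=1}^n\Big(\int V_k\,d\mu_k-\Sigma(\mu_k)\Big)-\sum_{\rm links}I(\mu_k,\mu_{k+1}).$$

For confining potentials, the empirical measures concentrate on the minimizers of $F$. Indeed, without the links they obey a large deviation principle ([20], Theorem 2.6.1). It holds in the Wasserstein metric $W_2$ because the potentials grow at least like $x^4$. By the Cauchy–Schwarz inequality, the finite $N$ version of $I$ is bounded by the second moments and is locally Lipschitz for $W_2$, uniformly in $N$. Hence $I$ extends continuously to measures with finite second moments, and Varadhan's lemma applies.

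### Droplets.

A *quadrilateral* is a closed Jordan domain $L$ whose boundary is divided clockwise into arcs $\Gamma_-,\Gamma_0,\Gamma_+,\Gamma_1$. The arc $\Gamma_+$ may be a point. Functions on $L$ are understood to be continuous, and holomorphic inside.

A function $h$ is *admissible* if it is real on $\Gamma_\pm$, has $\operatorname{Im}h>0$ on the open arc $\Gamma_0$, and has $\operatorname{Im}h<0$ on the open arc $\Gamma_1$. We also allow $L$ to be the lower half-plane, with $\Gamma_1$ ending at $\infty$ or reduced to $\infty$, and $h=\kappa z+O(1)$ with $\kappa>0$.

**Lemma 1.** *An admissible $h$ attains its maximum $l$ on $\Gamma_-$ and its minimum $r$ on $\Gamma_+$ at unique points, and $l<r$. A critical point inside either arc is the corresponding extremum and is non-degenerate. For real $x$, the equation $h=x$ has exactly one solution inside $L$ if $l<x<r$, and this solution is simple. For other real $x$ it has none.*

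*Proof.* Choose finite points $s_\pm\in\Gamma_\pm$. Map $L$ conformally onto the lower half $\xi$-plane, sending $s_+$ to $0$ and $s_-$ to $\infty$. Then $\Gamma_0$ lies on the negative axis and $\Gamma_1$ on the positive axis. The functions

$$h_+=\frac{h-h(s_+)}{\xi},\qquad h_-=\xi\,\big(h-h(s_-)\big)$$

have non-positive imaginary parts on the boundary. They are $o(1/|\xi|)$ at $0$ and $o(|\xi|)$ at infinity. Near the pole of $h$, if there is one, their imaginary parts are bounded above. By the Phragmén–Lindelöf principle, both map the half-plane into itself.

It follows that $h$ takes no value of $h(\Gamma_\pm)$ inside $L$. The Nevanlinna representation of $h_+$ gives $h(s_-)-h(s_+)=\lim_{\xi\to\infty}\xi h_+<0$. If $s_+$ is a critical point inside $\Gamma_+$, then $h_+(0)=0$ and $h_+'(0)>0$, so $s_+$ is a non-degenerate minimum. Likewise every critical point inside $\Gamma_-$ is a non-degenerate maximum. This gives uniqueness.

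Finally, let $x\notin h(\Gamma_\pm)$. The image of the boundary winds once around $x$ if $l<x<r$, and not at all otherwise. The argument principle concludes the proof. ∎

A *pair* consists of two functions $z,w$ on a quadrilateral, with the following boundary values:

- $z$ is real except on the open arc $\Gamma_1$, where $\operatorname{Im}z<0$;
- $w$ is real except on the open arc $\Gamma_0$, where $\operatorname{Im}w>0$.

Then $\operatorname{Im}z<0<\operatorname{Im}w$ inside. By Hopf's lemma, $z$ increases and $w$ decreases strictly along the parts of the boundary where they are real.

For $0<t<1$ the function $x_t=(1-t)z+tw$ is admissible. Lemma 1 gives a convex function $l(t)$ and a concave function $r(t)$, since these are a maximum and a minimum of affine functions. They are the *sides* of the *droplet* $\{0\le t\le1,\ l(t)\le x\le r(t)\}$.

Each point $(t,x)$ of the droplet determines exactly one $\xi\in L$ with $x_t(\xi)=x$. This is Lemma 1 for $0<t<1$, and monotonicity for $t=0,1$. By compactness, $\xi$ is continuous in $(t,x)$. Put

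$$f=u+i\pi\rho=(w-z)(\xi).$$

Implicit differentiation gives $\partial_tf+f\partial_xf=0$ inside the droplet, and on the sides $f=\dot l$ or $\dot r$. The imaginary part of this equation says that $(\rho,u)$, with $\rho=0$ outside, solves the continuity equation. The initial and final densities are given by

$$\pi\rho(0,z)=\operatorname{Im}w\ \text{ on }\Gamma_0,\qquad \pi\rho(1,w)=-\operatorname{Im}z\ \text{ on }\Gamma_1.$$

Each side $s(t)$ is $C^1$. It is affine while the extremum sits at an end of its arc and analytic in between, so $\dot s$ is locally absolutely continuous. Call the side *regular* if $z,w$ are analytic along the closed arc in a suitable parameter, with $dz=0\ne dw$ at the end on $\Gamma_0$ and $dw=0\neq dz$ at the end on $\Gamma_1$. The extremum is then interior for $0<t<1$, and differentiating $x_t'=0$ gives

$$|\ddot s|=(w'-z')^2/|x_t''|\ge\delta>0. \tag{3.2}$$

For (1.1) we use *source pairs*. Here $z$ is the coordinate of the lower half-plane, $\Gamma_1=\{\infty\}$, and $w=a+g(z)$, where $g$ is the Cauchy transform of a Hölder density which is positive exactly on the interior of an interval $\Gamma_0$. Everything above holds for $t<1$, and regularity is a condition at the finite end only. As $t\to1$ the droplet shrinks to the point $a$.

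### The wall.

Consider two droplets I and II of total mass 1, with $r_{\rm I}\le0\le l_{\rm II}$, all sides except $r_{\rm I}$ being regular. We say that II is a *wall of slope* $c>0$ if

$$l_{\rm II}(t_*)=0\quad\text{and}\quad r_{\rm I}=0\text{ on }[0,t_*],\qquad t_*=\frac1{1+c}.$$

Except for source pairs, we also require $r_{\rm I}\equiv0$. Let $\mu,\nu$ be the total initial and final measures.

**Lemma 2.** *In this situation there are continuous functions $\psi,\hat\psi$, equal to $x^2/2+O(|x|)$ at infinity, such that*

$$J(\tilde\mu,\tilde\nu)-J(\mu,\nu)\le\int\psi\,d(\tilde\mu-\mu)+\int\hat\psi\,d(\tilde\nu-\nu) \tag{3.3}$$

*for all compactly supported probability measures $\tilde\mu,\tilde\nu$ with finite $\Sigma$. They have the following properties.*

1. *On the respective supports, $\psi'=\operatorname{Re}w$ and $\hat\psi'=\operatorname{Re}z$.*
2. *At a small distance $y$ outside an end of a regular side, the corresponding function lies below its tangent at that end by at least $\epsilon y^{3/2}-y^2/2$. Here $\epsilon>0$ depends only on $\delta$.*
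3. *$\psi(0)=\hat\psi(0)=0$, and in the respective gaps $\psi(x)\le-cx^2/2$ and $\hat\psi(x)\le-x^2/2c$.*

*For source pairs the same holds with $\tilde\nu=\nu$, and with $\hat\psi$ and $\Sigma(\nu)$ omitted.*

*Proof.* On each droplet the form $\operatorname{Re}(f\,dx-\frac12f^2dt)$ is closed. Let $\phi$ be its primitive vanishing at the common point $(t_*,0)$. Then $\phi_x=u$, and equality holds in

$$\phi_t+\tfrac12\phi_x^2\le\tfrac12\pi^2\rho^2. \tag{3.4}$$

We extend $\phi$ to the whole strip so that (3.4) remains true.

Along a side $s(t)$ one has $\frac{d}{dt}\phi(t,s)=\frac12\dot s^2$. Beyond it put $y=x-s(t)$ and

$$\phi=\phi(t,s)+\dot s\,y+\chi(t,y).$$

The left side of (3.4) becomes $\ddot s\,y+\chi_t+\frac12\chi_y^2$, and $\ddot s\,y\le0$ by convexity. For a regular side take

$$\chi=\epsilon(2t-1)\min(|y|,1)^{3/2}.$$

Then $\chi_t+\frac12\chi_y^2\le(2\epsilon+\frac98\epsilon^2)|y|$, so (3.2) gives (3.4) for small $\epsilon$. For the side $r_{\rm I}$ take

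$$\chi=\frac{y^2}{2(t-t_*)},$$

for which $\chi_t+\frac12\chi_y^2=0$. This is used only in the gap between the droplets, where $y=o(|t-t_*|)$ near $t_*$, so it has bounded derivatives.

We now have two extensions $\phi^{\rm I},\phi^{\rm II}$ in the gap. By (3.4), the derivative of $\phi^{\rm I}$ along $l_{\rm II}$ is at most $\frac12\dot l_{\rm II}^2$, which is the derivative of $\phi^{\rm II}$. So on $l_{\rm II}$ we have $\phi^{\rm I}\ge\phi^{\rm II}$ before $t_*$ and $\phi^{\rm I}\le\phi^{\rm II}$ after $t_*$. The same holds on $r_{\rm I}$ with I and II exchanged. Therefore

$$\phi=\min(\phi^{\rm I},\phi^{\rm II})\ \text{ for }t<t_*,\qquad \phi=\max(\phi^{\rm I},\phi^{\rm II})\ \text{ for }t>t_*$$

has the correct values on both sides of the gap. The resulting $\phi$ is continuous, belongs to $W^{1,1}_{\rm loc}$, and satisfies (3.4) almost everywhere.

For any flow $(\tilde\rho,\tilde u)$, convexity and (3.4) give

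$$\frac12\tilde\rho\tilde u^2+\frac{\pi^2}6\tilde\rho^3\ \ge\ \tilde\rho\Big(\tilde u\phi_x-\frac12\phi_x^2+\frac{\pi^2}2\rho^2\Big)-\frac{\pi^2}3\rho^3\ \ge\ \tilde\rho\,(\phi_t+\tilde u\phi_x)-\frac{\pi^2}3\rho^3 .$$

Integrating with the continuity equation, we obtain

$$\mathcal S(\tilde\rho,\tilde u)\ge\int\phi(1,\cdot)\,d\tilde\nu-\int\phi(0,\cdot)\,d\tilde\mu-\frac{\pi^2}3\iint\rho^3,$$

with equality for $(\rho,u)$. To justify the integration by parts, first mollify $\phi$. By Jensen's inequality this preserves (3.4), with the continuous function $\rho^2$ mollified. There is no problem at infinity, since a flow of finite action has bounded second moments.

Now (3.1) gives (3.3) with $\psi=x^2/2+\phi(0,\cdot)$ and $\hat\psi=x^2/2-\phi(1,\cdot)$. Properties 1–3 are read from the formulae for $\phi$.

For source pairs, apply the same argument on $[0,T]$, with final measure $\rho(T,\cdot)$. The action is invariant under $(t,x)\mapsto(Tt,\sqrt T x)$. So (3.1) on $[0,T]$, with $x^2/2T$ in place of $x^2/2$, computes $I$ with its second argument dilated by $1/T$. Let $T\to1$ and use the continuity of $I$. ∎

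### The stability criterion.

Suppose that each link $k$ carries a droplet and a wall of slope $c_k$. Suppose also that the final measure of link $k-1$ is the initial measure $\mu_k$ of link $k$. Let $g_k,U_k$ be the transforms of $\mu_k$. Define

$$\Phi_k=V_k-\hat\psi_{k-1}-\psi_k,$$

where the term of a missing link, at a free end of the chain, is replaced by $U_k$.

**Proposition 3.** *Suppose that the $V_k$ are confining, and that each $\Phi_k$ is constant on the support of $\mu_k$ and strictly larger elsewhere. Then the empirical measure of $M_1$ converges in probability to $\mu_1$.*

*Proof.* Add (3.3) over the links and (2.1) over the free ends. For compactly supported measures this gives

$$F(\tilde\mu)-F(\mu)\ge\sum_k\int\Phi_k\,d(\tilde\mu_k-\mu_k)\ge0,$$

and the first inequality is strict unless $\tilde\mu_1=\mu_1$. By truncation, the weak inequalities hold whenever $F(\tilde\mu)$ is finite. So every minimizer of $F$ is carried by the supports of the $\mu_k$, and hence has first component $\mu_1$. ∎

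Write $(X_k,X_{k+1})$ for the pairs of link $k$. At the free ends put $X_0=g_1(X_1)$ and, for a chain, $X_{n+1}=g_n(X_n)$. Their boundary values are taken from above and from below respectively. We shall arrange two local conditions.

**(A)** $V_k'$ is real analytic near the support of $\mu_k$, and on the support

$$X_{k-1}+X_{k+1}=V_k'(X_k). \tag{3.5}$$

**(B)** As $x\downarrow0$, the function

$$E_k(x)=V_k'(x)+x/c_{k-1}+c_kx$$

is equivalent to a positive multiple of $x$ or of $x^2$. The term of a missing link is replaced here by $-g_k(x)$.

By (A) and property 1, $\Phi_k'=0$ on the support. Choose the integration constants of $V_k$ near the two intervals so that $\Phi_k=0$ on both. Then $\Phi_k>0$ just outside a regular edge, by property 2 and the concavity of $U_k$ off the support. It is also positive just to the right of $0$, since $\Phi_k(x)\ge\int_0^xE_k$ by property 3. So $V_k$ extends to a smooth function for which $\Phi_k>0$ everywhere off the support.

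The normalization of the mass can be postponed. If the total mass is $m$, replace $X_k$ by $X_k/\sqrt m$, and replace $V_k(x)$ by $V_k(\sqrt m\,x)/m$, and similarly for $\phi$. This makes the mass 1 and preserves (3.4), (3.5) and the hypothesis of Proposition 3.

## 4. Example: an external field with two eigenvalues.

Let $p\ge3$ be odd, and take

$$\rho_{\rm I}=|x|^{p/2}\sqrt{1+x}\ \text{ on }[-1,0],\qquad \rho_{\rm II}=K\sqrt{(x-1)(2-x)}\ \text{ on }[1,2].$$

Choose $K$ so large that

$$c:=\int\frac{\rho_{\rm II}(s)}{s^2}\,ds\ >\ c':=\int\frac{\rho_{\rm I}(s)}{s^2}\,ds.$$

The second integral converges because $p>2$. Use the source pairs

$$w=g_{\rm I}(z)-g_{\rm I}(0),\qquad w=g_{\rm II}(z)-g_{\rm II}(0).$$

They correspond to a source with eigenvalues $a_1=-g_{\rm I}(0)<0$ and $a_2=-g_{\rm II}(0)>0$.

For both pairs $x_t$ vanishes at $z=0$. This point lies on $\Gamma_+$ for I and on $\Gamma_-$ for II, so $r_{\rm I}\le0\le l_{\rm II}$. For II it is a critical point of $x_t$ when $t=1/(1+c)$. For I, $x_t$ is convex on $[0,\infty)$ and has its minimum at $0$ when $t\le1/(1+c')$. The other three sides are regular. Thus II is a wall of slope $c$.

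Let $S_0$ be a sphere slit along both intervals. Let $S_1$ be the union of two spheres, slit along one interval each, on which the two functions $w$ are defined. Glue these crosswise along the slits. The result is a compact Riemann surface $\mathcal R$, on which $X_1=z$ is meromorphic and $X_2=w$ is holomorphic near the closure of $S_1$. Denote by $o$ the branch point above $0$, with coordinate $\zeta=\sqrt z$. Denote by $o_1$ the point $z=0$ of the wall's sphere.

On $S_0$, near the slits, $X_2+g_1$ has real boundary values. It therefore defines a real analytic function $V'$ near the support, and (A) holds. Since $X_2=-c'z+O(\zeta^3)$ at $o$,

$$E_1(x)=(c-c')x+O(x^{3/2}).$$

So (B) holds too. The first term is the one-sided restoring force which was missing in section 2.

## 5. Higher critical points.

Let now $q\ge2$, $p>q$ and $p\equiv q\pm1\pmod{2q}$. Put $\theta_j=j\pi/q$. The arithmetic condition is used through the identity

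$$\sin p\theta_j=\pm(-1)^j\sin\theta_j, \tag{5.1}$$

which shows that these numbers alternate in sign for $1\le j\le q-1$. We build the droplets one link at a time.

### The critical droplets.

*Stage $j$* of the construction consists of a density $\rho$ on an interval $[a,0]$ and two convergent real power series $z(\zeta),v(\zeta)$. The density is analytic and positive inside the interval, and near $a$ it is $\sqrt{s-a}$ times a positive analytic function. We require

$$z\sim(-1)^{j-1}C\zeta^q,\qquad v=P(z)+e\zeta^p+O(\zeta^{p+1}),\qquad \pi\rho(z)=-\operatorname{Im}v\ \text{ on }\gamma_j. \tag{5.2}$$

Here $C>0$, $e\ne0$, $P$ is a real polynomial, and $\gamma_j$ is the arc leaving $0$ in the direction $\theta_j$ on which $z$ is real. The series $z$ and $v$ will be the germs of $X_k$ and $X_{k-1}$, except that at the first stage $v$ is only auxiliary. At stage 1 take

$$\rho=|s|^{p/q}\sqrt{1+s},\qquad z=\zeta^q,\qquad v=-\frac{\pi\,\zeta^p\sqrt{1+\zeta^q}}{\sin p\theta_1}.$$

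Suppose that stage $j\le q-2$ has been reached, with $z=X_k$. The function $z$ maps the sector between $\gamma_j$ and $\gamma_{j+1}$ onto a lower half-neighbourhood of $0$, and is positive on $\gamma_{j+1}$. Define a signed density $\sigma$ as follows. On $[a,0]$ it equals $\rho$. For small positive arguments it is given by $\pi\sigma(z)=-\operatorname{Im}v$ on $\gamma_{j+1}$, which is negative by (5.1). Continue it to a smooth, negative, rapidly decreasing function on $(0,\infty)$, so small that $\int\sigma(s)s^{-2}ds>0$. This is possible because $p>q$ makes the integral absolutely convergent at $0$.

For $b>-\int\sigma s^{-2}ds$ and $\operatorname{Im}z<0$ put

$$w_b(z)=bz+z^2\int\frac{\sigma(s)\,ds}{s^2(z-s)}. \tag{5.3}$$

This is the Cauchy transform of $\sigma$ plus an increasing affine function. It is admissible on the lower half-plane, with $\Gamma_0=[a,0]$ and $\Gamma_+=\{0\}$. Its maximum $l$ on $(-\infty,a]$ is attained at a point $s_b<a$, because $w_b'\to-\infty$ at $a$.

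By Lemma 1, the set where $w_b$ is real in the open half-plane is one analytic arc from $s_b$ to $0$, parametrized by $w_b\in(l,0)$. Together with $[s_b,0]$, this arc bounds a quadrilateral $L_b$ on which $(z,w_b)$ is a pair. Its left side is regular, and its right side is $r\equiv0$. Its final density is analytic and positive on $(l,0)$, with a square-root edge at $l$.

Near $z=0$, the function $w_b+v$ is real on the real axis. By reflection it is a real analytic function of $z$. Consequently $w_b$ is a convergent real power series in $\zeta$, of the form

$$w_b=P_b(z)-e\zeta^p+O(\zeta^{p+1}).$$

Letting $z\to0$ vertically in (5.3) shows that $P_b(z)=bz+O(z^2)$. If $p>2q$, it also gives

$$w_b=bz+d\,z^2+o(z^2),\qquad d=-\int\frac{\sigma(s)}{s^3}\,ds>0. \tag{5.4}$$

Fix a small $c>0$. The hypothesis on $p$ leaves two cases.

*Case $p>2q$.* Add one link, with $X_{k+1}=w_{-c}$ on $L_{-c}$.

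*Case $p=q+1$.* Add two links, with

$$X_{k+1}=w_0,\qquad X_{k+2}=w_{-c}/c.$$

The first pair lives on $L_0$. Since $\operatorname{Im}w_{-c}>\operatorname{Im}w_0$, we have $L_0\subset L_{-c}$, and $(X_{k+1},X_{k+2})$ is a pair on the region between the two arcs. Its left side is regular too. Note that

$$X_{k+1}\sim-e\zeta^{q+1},\qquad X_k+X_{k+2}=X_{k+1}/c. \tag{5.5}$$

In both cases $w_{-c}\sim-cz$, so the arc where $w_{-c}<0$ leaves $\zeta=0$ in the direction $\theta_{j+1}$. The last function constructed and its predecessor therefore satisfy (5.2) at stage $j+1$.

We stop at stage $q-1$. This gives $n=q-1$ in the first case and $n=2q-3$ in the second.

For $q=2$ no step has been made, and we add one link to obtain a two-matrix model. Take $\sigma=0$ on $(0,\infty)$, which agrees with $\operatorname{Im}v=0$ on $\gamma_2$, and put $X_2=w_1$ on $L_1$. The argument above applies, since $w_1$ has its minimum on $[0,\infty)$ at $0$. Here $X_2\sim\zeta^2$, and the new arc is tangent to $\gamma_1$.

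### The walls.

Start with a semicircle density on $[1,2]$. Suppose that the wall has reached matrix $k$ with a density on an interval $[a,a']\subset(0,\infty)$, analytic and positive inside, with square-root edges. Use (5.3) with this density as $\sigma$, and with $b=-c_k$ for a small $c_k>0$.

The function $w_b$ is admissible with $\Gamma_1=\{\infty\}$. By Lemma 1 it is real on an arc joining two non-degenerate critical points, one on each side of $[a,a']$. This arc cuts out a pair with two regular sides, whose final density is of the same kind.

Since $w_b(0)=0$ and $w_b'(0)=-c_k<0$, the point $z=0$ lies inside the arc $\Gamma_-$ of this pair. We call it $o_k$. The new interval lies in $(0,\infty)$, because its left end is the maximum of $w_b$ on $(-\infty,a]$. Moreover $x_t$ vanishes at $o_k$ for all $t$, and is critical there for $t=1/(1+c_k)$. So we have a wall of slope $c_k$.

When $q\ge3$ and $p>2q$, we use the same small number $c=c_k$ for the wall and for the critical droplet of link $k$. In the other cases no relation is needed.

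### The surface and the local conditions.

For $1\le k<n$, let $S_k$ consist of the two quadrilaterals of link $k$ and their mirror images, attached along $\Gamma_\pm$. Let $S_0$ and $S_n$ be spheres with coordinates $X_1$ and $X_n$, slit along the supports of $\mu_1$ and $\mu_n$. Glue $S_{k-1}$ to $S_k$ at equal values of $X_k$, joining sides where $\operatorname{Im}X_k$ has opposite signs. The seam $C_k$ consists of two closed curves.

The result is a compact connected Riemann surface $\mathcal R$ with an antiholomorphic involution. Along a seam, $X_k$ is a chart. At a regular edge $a$, the chart is a square root of $X_k-a$. The critical edges of all the matrices meet at a single point $o$, with chart $\zeta$. Indeed the pieces tile the $\zeta$-disc: $S_0$ occupies $|\arg\zeta|<\pi/q$, the links follow in order, and $S_n$ occupies the sector of opening $2\pi/q$ around the negative axis.

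The functions $X_{k-1},X_k,X_{k+1}$ are holomorphic near $C_k$ for $1<k<n$. The sum $X_{k-1}+X_{k+1}$ is real on $C_k$, because the densities match. By reflection it is a real analytic function $V_k'$ of $X_k$; at $o$ this was shown above. At the free ends, $V_1'=X_2+g_1$ and $V_n'=X_{n-1}+g_n$ are real analytic, as in section 4. This proves (A).

We check (B) in each case.

- If $q=2$, then $X_2\sim X_1$. So $E_1\sim(1+c_1)x$ and $E_2\sim(1+1/c_1)x$.
- If $q\ge3$ and $p=q+1$, then (5.5) shows that for $1<k<n$ the number $V_k''(0)$ is positive for even $k$ and zero for odd $k$. At the two ends, $V_k'-g_k=o(x)$. So every $E_k$ has positive slope.
- If $q\ge3$ and $p>2q$, then (5.4) shows that $X_{k+1}+c_kX_k$ and $X_{k-1}+X_k/c_{k-1}$ are equivalent to positive multiples of $X_k^2$, whenever the corresponding link exists. So $E_k\sim Cx^2$ with $C>0$. Also $V_k''(0)=-c_k-1/c_{k-1}$ for $1<k<n$.

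We shall need one more fact.

**(C)** The system $y_{k-1}+y_{k+1}=V_k''(0)\,y_k$ for $1<k<n$, with $y_1=y_n=0$, has only the zero solution.

This is trivial for $n=2$. If $p>2q$, multiply by $y_k$ and sum. One gets $\sum_k(c_ky_k+y_{k+1})^2/c_k=0$, so $y=0$. If $p=q+1$, the even terms are $y_2,-y_2,y_2,\dots$, and then $y_n=\pm y_2\sum_jV_{2j}''(0)$. So again $y=0$.

## 6. Polynomial potentials.

We now deform the solutions of sections 4 and 5, keeping the surface $\mathcal R$ and the singularity at $o$. All objects are taken real with respect to the involution.

### The deformation problem.

Choose complex neighbourhoods $\mathcal U_k$ of the supports, each made of two disjoint closed Jordan domains, near which $V_k'$ is holomorphic. Choose a small disc $\Delta$ around $o$ on which all the $X_k$ are holomorphic and (3.5) holds for all $k$, with $X_k$ taking values inside $\mathcal U_k$.

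Inside $\Delta$, replace the seams by disjoint smooth arcs in the same order, with $C_1$ passing to the right of $o$ and the others to its left. The new contours $C_k'$ divide $\mathcal R$ into pieces $R_0,\dots,R_n$, and $o$ lies inside $R_1$. Fix a large integer $m$ and the divisor

$$D=m\,o+2\sum_ko_k.$$

Consider first a chain. The unknowns are corrections to the pairs $(X_k,X_{k+1})$ on $R_k$, for $0\le k\le n$. They are holomorphic, Hölder up to the boundary, and vanish on $D$. The equations require that on $C_k'$ the pair of $R_k$ be the image of the pair of $R_{k-1}$ under

$$(X_{k-1},X_k)\longmapsto\big(X_k,\ V_k'(X_k)-X_{k-1}\big). \tag{6.1}$$

**Lemma 4.** *There is a finite-dimensional space $\mathcal P$ of real polynomials with the following property. After any sufficiently small holomorphic perturbation of the $V_k'$ on the $\mathcal U_k$, the equations can be solved if suitable elements of $\mathcal P$ are added to $V_1'$ and $V_n'$. The corrections and these elements depend continuously on the perturbation, and vanish with it.*

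*Proof.* The derivatives of (6.1) are matrices of determinant 1, holomorphic near the contours. They define a rank two vector bundle $\mathcal E$ on $\mathcal R$, identified with its dual by the determinant.

The linearized problem is to find a piecewise holomorphic section of $\mathcal E(-D)$ with prescribed Hölder jumps. Its kernel is finite-dimensional. By the Plemelj formulae and Serre duality [21], it is solvable exactly when the jumps integrate to zero against a certain finite-dimensional space. This space consists of the $\mathcal E$-valued meromorphic 1-forms with poles bounded by $D$. Such a form has components $(\lambda_k,\lambda_{k+1})$ on $R_k$, related by

$$\lambda_{k-1}+\lambda_{k+1}=V_k''(X_k)\,\lambda_k. \tag{6.2}$$

Suppose that $\lambda$ annihilates the jumps produced by all polynomial variations of $V_1'$ and $V_n'$. Then

$$\oint_{C_1'}X_1^j\,\lambda_1=0\qquad\text{for all }j\ge0.$$

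On $R_0$ the form $\lambda_1$ is holomorphic, and $X_1$ has a single simple pole. Taking residues there shows that all the Taylor coefficients of $\lambda_1$ vanish. So $\lambda_1=0$, and in the same way $\lambda_n=0$.

In $\Delta$, the relations (6.2) continue all the $\lambda_k$ meromorphically to the whole disc. By (C), the determinant of the system (6.2) for $\lambda_2,\dots,\lambda_{n-1}$ does not vanish near $o$. Hence $\lambda=0$ near $o$, and therefore on all of $\mathcal R$.

It follows that finitely many polynomial variations make the linearized map surjective. Averaging under the involution shows that it remains surjective on real elements. The implicit function theorem in Banach spaces gives the result. ∎

The lemma also holds for the source model. There we keep $X_1$ fixed and solve the linear equation $X_0+X_2=V'(X_1)$ on $C_1'$, for $X_0$ on $R_0$ and $X_2$ on $R_1$. The obstructions are scalar 1-forms with poles bounded by $D$, and the same residue argument removes them.

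### Persistence of the droplets.

We apply Lemma 4 to small perturbations which, for $1<k<n$, leave the Taylor coefficients of $V_k'$ at $0$ unchanged up to order $m$. By (6.1), the new pairs continue across the contours to fixed neighbourhoods of the old pieces $S_k$. They are uniformly close to the old pairs. Near $o$, the difference is at most a small multiple of $|\zeta|^m$.

Along $C_k$, the differential $dX_k$ vanishes only at the edges, and simply at the regular ones. So the new $X_k$ is real along curves close to $C_k$. On these curves $\operatorname{Im}X_{k\pm1}$ keep their signs. This is clear away from the edges. At a regular edge they vanish to first order, which is a stable property. At $o$ they vanish to a fixed finite order, and $m$ is as large as we please.

These signs keep consecutive seams apart outside $o$. The new seams therefore bound quadrilaterals on which the new $(X_k,X_{k+1})$ are pairs. Regular sides remain regular, with a uniform $\delta$ in (3.2). Adjacent densities match by (3.5). Since the corrections vanish on $D$, the second droplets are still walls with the same slopes $c_k$. The density of $\mu_1$ still behaves like $C|x|^{p/q}$ at $0$. In the source model, the new $X_2$ is again a constant plus a Cauchy transform on each sphere, and this defines the new $a_1,a_2$ and $\alpha$.

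On the new $S_0$, the function $X_1$ has one simple pole and real boundary values. By the argument principle it is a conformal map onto a slit sphere. In this coordinate $X_0$ is holomorphic, including at infinity, and has the same jump as $g_1$. So $X_0-g_1$ is a small real constant, which we absorb in $V_1'$. The other free end is treated in the same way.

Thus (A) persists. So does (B), uniformly, because the leading terms of the $E_k$ are determined by the Taylor coefficients that we have kept. It follows that each $\Phi_k$ is constant on each of its two intervals, and larger than that constant at the other points of a neighbourhood of fixed size. The functions $\psi_k,\hat\psi_k,U_k$ vary continuously, uniformly on compact sets.

### Choice of the polynomials.

It remains to equalize the two constants and to control $\Phi_k$ away from the support.

Start from the smooth potentials obtained at the end of section 3. Choose $\ell$ so that all the $\mathcal U_k$ lie in $|x|<\ell/2$. Let $\beta_k$ be a smooth function of integral 1, supported in the gap of $\mu_k$ away from $\mathcal U_k$, and extended by zero on $\mathcal U_k$.

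The compact set $\mathcal U_k\cup[-2\ell,2\ell]$ has connected complement. By Mergelyan's theorem there are real polynomials $Q_k,B_k$ which approximate $V_k',\beta_k$ on it within any $\eta>0$. After a small correction of degree $m$, we may assume that their Taylor coefficients at $0$ are exact up to order $m$. For $s\in[-1,1]^n$, take as new derivatives of the potentials

$$Q_k+s_kB_k+(x/\ell)^{2j+1},$$

followed by the corrections of Lemma 4.

The integer $j$ is chosen last, and large. The last term is then smaller than $\eta$ on $|x|\le\ell/2$. Its primitive is non-negative, and for $|x|\ge2\ell$ it exceeds all the other terms of $\Phi_k$, uniformly in $s$. In particular the new potentials are confining.

Let $\omega_k(s)$ be the value of $\Phi_k$ on the wall interval minus its value on the critical interval. This is a continuous function of $s$, and $\omega_k(s)-s_k\to0$ uniformly as $\eta\to0$. For small $\eta$, Brouwer's theorem applied to $s\mapsto s-\omega(s)$ gives a point where all the $\omega_k$ vanish. This point tends to $0$ with $\eta$.

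For this choice of $s$, normalize $\Phi_k$ to vanish on its whole support. It is positive at the other points of a fixed neighbourhood of the support. On the rest of $[-2\ell,2\ell]$ it is, up to a non-negative term, uniformly close to the original $\Phi_k$, and hence positive. It is positive beyond $2\ell$ by the choice of $j$.

Finally, rescale the total mass to 1 and apply Proposition 3. Starting from section 4, this proves the first part of Theorem 1. Starting from section 5, it proves the second part of Theorem 1, and Theorem 2. ∎

## 7. Conclusion.

The instability of the unitary critical points does not prevent their exponents from occurring in convergent hermitian matrix integrals with polynomial action. An external field with two eigenvalues is enough for pure gravity, and every half-integer allowed by [12] is attained by a true limiting density. Chains give the rest of the unitary series.

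The wall leaves a trace on the spectral curve. The two points $o$ and $o_1$ of $\mathcal R$ have the same image $(X_1,X_2)=(0,0)$, so a second, smooth branch passes through the critical point. The usual argument for instability computes the force on an escaping eigenvalue from the singular branch alone. In our examples the smooth branch supplies a restoring force, which is why that argument does not apply.

We have not bounded the degrees of the potentials, nor shown that the lengths of the chains are minimal. We have also not determined the local statistics. At the $3/2$ edge the level spacing is of order $N^{-2/5}$, while the restoring force of section 4 should confine an eigenvalue within a distance $N^{-1/2}$ beyond the edge. We therefore conjecture that the kernel of [1] has there the same scaling limit as the hard-wall model of [9].
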